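# Bounded Disorder Does Not Suffice for Nearest Neighbor Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor descent (NN-Descent) builds a nearest neighbor graph by local search: each of $n$ points keeps a list of $K$ others and improves it using the lists of its neighbors. We show that a small expansion or disorder constant does not guarantee success in near-linear time. For every $K$ between $\log^5 n$ and $n^{1/(4\log\log n)}$, we construct a Euclidean point set of constant expansion in which, with probability $1-o(1)$, one point never finds any of its $\sqrt n$ nearest neighbors. The exponent is optimal up to a constant factor. For Baron and Darling's version of the algorithm, a second construction covers all shorter lists, so its worst-case cost at polylogarithmic disorder is $n^{1+\Theta(1/\log\log n)}$.

## 1 Introduction

Many methods for clustering, manifold learning and similarity search begin by joining each data point to its nearest neighbors. When the data have low intrinsic dimension, as measured by the expansion constant (Karger and Ruhl, 2002) or the disorder constant (Goyal et al., 2008), hierarchical data structures find these neighbors in near-linear time. A popular alternative, used for example in UMAP (McInnes et al., 2018), is NN-Descent (Dong et al., 2011). It starts from random lists and lets each point repeatedly exchange its neighbors for closer neighbors of neighbors.

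Baron and Darling (2019, Section 7) asked whether a condition on the disorder constant, or on a similar quantity, guarantees that NN-Descent finishes in $O(n\log n)$ work. There is a natural reason to expect such a guarantee. If every list is spread evenly over a ball, then the second neighbors of a point should be spread evenly over a much smaller ball, and the argument can be repeated.

We show that this reasoning can fail even at constant expansion. Arbitrarily small differences in distance can steer two groups of nearby points toward different intermediaries. The groups then meet only through the points that surround both of them. If those surrounding points were themselves steered away one round earlier, the fraction of edges between groups is squared in each round. After about $\log_2\log_2K$ rounds the graph disconnects, and the algorithm cannot recover.

### 1.1 Related Work

The closest work is that of Baron and Darling (2019). They prove an $O(n\log n)$ bound for a related algorithm, based on range queries, on a homogeneous Poisson process. They also show that NN-Descent fails to be subquadratic for generic orderings of the distances, which come with no useful bound on the disorder. Their experiments suggest that about $2\log_K n$ rounds suffice when the algorithm works (Baron and Darling, 2022). We know of no published analysis of NN-Descent itself under bounded expansion or disorder.

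Other algorithms have strong guarantees under these assumptions. The structure of Lifshits and Zhang (2009) is built in $n\cdot\mathrm{poly}(D,\log n)$ time at disorder $D$. For expansion conditions, see Haghiri et al. (2017) and Elkin and Kurlin (2021). A separate literature analyzes the answering of queries on a proximity graph (Laarhoven, 2017; Prokhorenkova and Shekhovtsov, 2020; Indyk and Xu, 2023; Daliri et al., 2026).

The picture of shrinking balls is due to Dong et al. (2011) and Baron and Darling (2019). We also use standard tools: lossless expansion of random graphs (see Hoory et al., 2006), exposure of a random graph in batches, factorial moments, and the independence of relative ranks (Rényi, 1962).

### 1.2 Contributions

Our main result, Theorem 1, is a lower bound at constant expansion for all $\log^5n\le K\le n^{1/(4\log\log n)}$. It holds for any number of rounds and for every rule for forming candidates, including the original one.

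Theorem 2 treats $K\le\log^5n$ at polylogarithmic disorder, for a class of rules that includes Baron and Darling's. For their algorithm, therefore, no choice of $K$ guarantees all nearest neighbors in $n\cdot\mathrm{poly}(D,\log n)$ work. Theorem 3 shows that the exponent in Theorem 1 has the right order.

The results have two limits. Theorem 1 rules out a guarantee for every point, and does not bound average recall. Lists shorter than $\log^5 n$ are not covered at constant disorder, or for the original rule.

### 1.3 Notations

Logarithms are natural unless a base is shown, $n$ is sufficiently large, and hidden constants are absolute. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. A sum $X$ of independent indicators with mean $\mu$ satisfies
$$\mathbf P(|X-\mu|\ge y)\le 2e^{-y^2/(2\mu+y)},\qquad \mathbf P(X\ge y)\le(e\mu/y)^y. \tag{1}$$

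A *ranking system* on $V=\{1,\dots,n\}$ gives each $v$ a bijection $r(v,\cdot):V\to\{1,\dots,n\}$ with $r(v,v)=1$. Smaller ranks are better. Let $\mathrm{Ball}(v,m)=\{w:r(v,w)\le m\}$. A metric induces a ranking system by sorting distances.

**NN-Descent.** The initial lists $B_0(v)$ are independent uniform $K$-subsets of $V\setminus\{v\}$. Write $v\to w$ when $v$ lists $w$. In round $t\ge1$, every $v$ forms a candidate set $C_t(v)\subseteq V\setminus\{v\}$ from the lists $B_{t-1}$, and takes its $K$ best candidates as $B_t(v)$. A *rule* specifies which of the patterns
$$v\to w,\quad v\to u\to w,\quad v\leftarrow w,\quad v\leftarrow u\to w,\quad v\leftarrow u\leftarrow w,\quad v\to u\leftarrow w$$
make $w$ a candidate of $v$. Every rule includes the first two. The basic algorithm of Dong et al. (2011) uses all six, and Baron and Darling (2022) use the first four.

Let $G_t$ be the undirected graph of the lists $B_t$. Two facts are immediate. First, $B_t(v)$ consists of the $K$ best points offered to $v$ so far, counting $B_0(v)$. Second, if no edge of $G_t$ leaves a set, then no later edge does.

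### 1.4 Expansion and Disorder

**Definition 1 (Expansion).** A metric on $V$ has expansion at most $c$ if its closed balls satisfy $|\mathcal B(v,2\rho)|\le c\,|\mathcal B(v,\rho)|$ for all $v$ and all $\rho>0$.

**Definition 2 (Disorder).** A ranking system has disorder at most $D$ if $r(x,y)\le D\max\{r(z,x),r(z,y)\}$ for all $x,y,z$.

Up to a constant factor in $D$, Definition 2 is that of Goyal et al. (2008). The following relation is standard.

**Lemma 1.** *Expansion at most $c$ implies disorder at most $c^3$.*

*Proof.* Let $\rho$ be the larger of the distances from $z$ to $x$ and to $y$. The case $\rho=0$ is trivial. Otherwise
$$r(x,y)\le|\mathcal B(z,4\rho)|\le c^3|\mathcal B(z,\rho/2)|\le c^3\max\{r(z,x),r(z,y)\}.\qquad\square$$

Our main construction is a rooted tree with leaf set $V$, in which we identify each node with its set of leaves. Each pair of points also has a *priority*. One pair is closer than another if its lowest common ancestor is deeper. Ties go to the smaller priority, and remaining ties are broken by a fixed order on pairs.

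**Lemma 2.** *If every node contains at least a $1/c$ fraction of its parent, then this order is induced by a Euclidean metric of expansion at most $c$.*

*Proof.* Give a pair the distance $4^{-k}$, where $k$ is the depth of its lowest common ancestor. This is an ultrametric. Every $n$-point ultrametric embeds isometrically in $\mathbb R^{n-1}$ as an affinely independent set (Lemin, 1985), so all sufficiently small perturbations are Euclidean. Break the ties by multiplying distances by factors in $[1,2)$ that are close enough to $1$.

Let $Y$ be the largest node with $v\in Y\subseteq\mathcal B(v,\rho)$. We may assume that $Y$ has a parent $Y'$, of depth $k$. Then $\rho<2\cdot4^{-k}$, while points outside $Y'$ are at distance at least $4^{1-k}>2\rho$ from $v$. Hence $\mathcal B(v,2\rho)\subseteq Y'$. $\square$

## 2 Lower Bounds on the List Length

We give two constructions. Both are random and independent of the initial lists, and averaging then yields a fixed instance.

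### 2.1 Constant Expansion: Separating a Point from Its Neighbors

Fix a rule and $\log^5n\le K\le n^{1/(4\log\log n)}$. For large absolute constants $c_0,c_1$, put
$$T=\lceil\log_2\log_2K\rceil+1,\qquad\lambda=10^4,\qquad\delta_t=c_0^tK^{-1/3},$$
$$N_t=\frac{\sqrt n}{(100K)^t},\qquad z_t=\max\{200K\,2^{-2^{t-1}},\ c_1\log^2n\}.$$
Then $\delta_{T+1}=o(1)$ and $(100K)^{T+2}\le n^{0.37}$. Also $z_1=100K$ and $z_T=c_1\log^2n$.

**Target degrees.** We view a directed relation as a graph whose edges have labels in $\{\to,\leftarrow,\leftrightarrow\}$. Suppose the only connection of length at most two from $v$ to $w$ is a path with labels $\ell_1,\ell_2$. The rule then determines the label of $(v,w)$ in the candidate relation. We denote it by $\ell_1\circ\ell_2$, which may be "no edge".

For a nonnegative vector $f$ indexed by the three labels, define
$$f^{*2}(\ell)=\sum_{\ell_1\circ\ell_2=\ell}f(\ell_1)f(\ell_2),\qquad\mathrm{out}(f)=f(\to)+f(\leftrightarrow).$$
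If $f(\to)=f(\leftarrow)$, then $f^{*2}$ has the same symmetry, and
$$\mathrm{out}(f)^2\le\mathrm{out}(f^{*2})\le4\,\mathrm{out}(f)^2.$$

Let $s_0=(K,K,0)$ and $s_1=e_1=\pi_0s_0^{*2}$. For $1\le t\le T$, let
$$x_t=\frac{(1-7\delta_t)K-\mathrm{out}(e_t)/\lambda}{16K},\qquad x'_t=\frac{(1-7\delta_t)K-16K/\lambda}{16K},$$
$$e_{t+1}=\pi_t\,e_t^{*2}/\lambda,\qquad s_{t+1}=\pi_tx_t\,s_t^{*2}+e_{t+1}. \tag{2}$$
Each $\pi_t$ is chosen so that $\mathrm{out}(s_{t+1})=16K$. By induction, $e_t\le s_t$, the entries of $s_t$ sum to at most $32K$, and
$$x_t,x'_t\in\left[\tfrac1{20},\tfrac1{16}\right],\qquad\pi_0\in\left[\tfrac4K,\tfrac{16}K\right],\qquad\pi_t\in\left[\tfrac1{5K},\tfrac2K\right]\quad(t\ge1).$$

**Types.** Points draw their types independently, one level at a time. At level $0$, set $W_0=P_0=V$. A point joins each of three disjoint *pools* $P_1,Q_1,S_1$ with probability $\pi_0$, and otherwise joins the *ring* $R_0$. For $t\ge1$, write $W_t=P_t\cup Q_t\cup S_t$.

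Level $t\in\{1,\dots,T\}$ creates four *groups*: the pools $P_{t+1},Q_{t+1},S_{t+1}$ and the ring $R_t$. Each group $X$ has a *relay* $Z_X$ and a *sink* $Y_X$.

- For each of the three new pools $X$, a point of $P_t$ joins $X$, $Z_X$ or $Y_X$ with probability $\pi_t$, $x_t$ or $1/3-\pi_t-x_t$, respectively.
- A point of $Q_t$ joins $R_t$ with probability $1/\lambda$, joins $Z_{R_t}$ with probability $x'_t$, and otherwise joins $Y_{R_t}$.
- An amount $\delta_t$ of the probability of each $Y_X$ is assigned to a subset $Y'_X$, called its *head*.
- The pool $S_t$ forms one more sink. When $t=T$, its first point $v^*$ is left out of this sink.

A ring drawn with probability $\varrho$ is subdivided into *blocks* of probabilities $\varrho/2,\varrho/4,\dots,\varrho/2^J,\varrho/2^J$, where $\varrho/2^J\in[4/K,8/K)$. Every relay and every sink is also a block, and so is $W_{T+1}\cup\{v^*\}$.

**Tree.** Let $I_t=R_t\cup W_{t+1}$, with $v^*$ added when $t=T$. The root is $I_0=V$. Below $I_t$, a chain of binary nodes splits off the blocks of $R_t$ in the order above, leaving $W_{t+1}$, or $W_{T+1}\cup\{v^*\}$ when $t=T$. For $1\le t\le T$, the children of $W_t$ are its four relays, its five sinks and $I_t$. Each block is a balanced binary tree in index order. Empty sets are dropped.

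**Priorities.** For each group $X$:

- Pairs between $X$ and $Z_X$ have priority $0$.
- Pairs between $X\cup Z_X$ and $Y'_X$ have priority $1$.
- Pairs between $X\cup Z_X$ and $Y_X\setminus Y'_X$ have priority $2$.

Pairs between $v^*$ and the rest of $S_T$ have priority $0$. All other pairs have priority $3$.

Every block has expected size at least $n^{0.6}$, so w.o.p. all block sizes are within a factor of two of their means. The three pools of a level are equally likely. Both $\pi_t$ and the probability of the last ring block are $\Theta(1/K)$. Hence w.o.p. every node contains a constant fraction of its parent, and Lemma 2 gives a Euclidean metric whose expansion is at most an absolute constant $D_0$.

**The invariant.** Let $H_0$ be the labeled graph of the initial lists. For $t\ge1$, let $H_t$ be the labeled graph of the relation $w\in C_t(v)$, restricted to $W_t$. We write $\Gamma$ for neighborhoods in $H_t$.

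The *excess* of a family of sets $(F_v)$ is $\sum_v|F_v|-|\bigcup_vF_v|$. Shrinking the sets cannot increase it. Call $H_t$ *regular* if the following two conditions hold.

- **(R1)** For each label $\ell$, every point has $s_t(\ell)\pm\delta_tK$ neighbors with that label in its own pool, and $e_t(\ell)\pm\delta_tK$ in each other pool. At level $0$ the only pool is $V$.
- **(R2)** For every $U\subseteq W_t$ with $|U|\le N_t$, the family $(\Gamma(v))_{v\in U}$ has excess at most $\delta_tK|U|$.

By (R1), all degrees are at most $100K$.

**Lemma 3.** *W.o.p., $H_0$ is regular and the following hold for all $1\le t\le T+1$.*

1. *The lists $B_0,\dots,B_{t-1}$ are the same for all outcomes of the types at levels $t$ and above.*
2. *$H_t$ is regular.*
3. *Every point of $W_t$ has at most $z_t$ neighbors in $H_t$ outside its own pool.*
4. *Every point outside $W_t\cup\{v^*\}$ has at least $K$ round-$t$ candidates in its own block.*

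*Proof.* **The initial graph.** Fix $U$ with $|U|\le\sqrt n$, and reveal the entries of its lists one at a time. Each entry lies in $U$ or repeats an earlier entry with conditional probability at most $n^{-1/3}$. Each point not yet involved then lists some point of $U$ independently, with probability $(1-O(n^{-1/3}))K|U|/n$. By (1),
$$|\Gamma(U)|\ge(2-\delta_0/2)K|U|$$
except with probability $e^{-\Omega(K^{1/3}|U|)}$. Since $K^{1/3}\ge\log^{5/3}n$, a union bound covers all $U$. Also, w.o.p. all in-degrees are $K\pm\delta_0K/4$. These two facts give (R2). Applied to singletons, they show that a point has at most $3\delta_0K/4$ edges labeled $\leftrightarrow$, which gives (R1).

Now suppose the claims hold at some $t\le T$. Condition on $B_0$ and on the types below level $t$. By claim 1, this fixes $H_t$, and the level-$t$ types remain independent. Write $\delta=\delta_t$ and $\pi=\pi_t$. By (1), w.o.p. every $v\in W_t$ satisfies:

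- **(A)** For each label and type, the number of neighbors of $v$ with that label and type is within $\delta K/4$ of its mean. At most $\log n$ neighbors of $v$ lie in $W_{t+1}$.

**Step 1: the lists after round $t\ge1$.** Consider a type drawn with probability $p$. By (R1) and (A), a point has $16Kp\pm3\delta K$ candidates of that type if the type comes from its own pool. Otherwise it has $p\,\mathrm{out}(e_t)\pm3\delta K$. We deduce four facts.

- **(L1)** A point in a sink, or outside $W_t$, lists only points of its own block.
- **(L2)** A point of a group $X$ lists all its candidates in $I_t\cup Z_X$. Its other entries lie in $Y'_X$.
- **(L3)** A point of $Z_X$ lists all its candidates in $Z_X\cup X$. Its other entries lie in $Y_X$.
- **(L4)** When $t=T$, the list of $v^*$ lies in $I_T\cup S_T$.

Facts (L1) and (L4) follow from claim 4 and from the fact that every sink has $p\ge1/4$.

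For (L2), the point ranks $I_t$ first, then $Z_X$, then $Y'_X$. By the choice of $x_t$ and $x'_t$, it has at most
$$(1-7\delta)K+6\delta K+\log n+1\le K$$
candidates in $I_t\cup Z_X$. Including $Y'_X$, it has at least $(1-7\delta)K+16\delta K-9\delta K=K$.

For (L3), the point ranks $Z_X$ first, then $X$, then $Y_X$. The same upper bound applies to its candidates in $Z_X\cup X$, and it has more than $K$ candidates in $Y_X$.

By (L2), the order inside $W_{t+1}$ does not affect any list. This proves claim 1 at $t+1$. For $t=0$ that claim is trivial.

These facts also describe $G_t$ at a point $v$ of a new pool $X$. Every edge of $G_t$ at $v$ is an edge of $H_t$ and ends in $I_t\cup Z_X\cup Y'_X$. Conversely, every edge of $H_t$ from $v$ to $R_t\cup Z_X$ appears in $G_t$ with the same label.

**Step 2: (R1) at $t+1$.** Fix $v\in P_t$ and reveal only the types in $\Gamma(v)\cup\{v\}$. Suppose that $v$ joins a new pool $X$ and satisfies (A). Call $w\in P_t$ *exceptional* if one of the following holds:

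- $w\in\Gamma(v)\cup\{v\}$;
- $w$ and $v$ have at least two common neighbors;
- they have a common neighbor in $Y'_X\cup W_{t+1}$, or $t=T$ and $v^*$ is a common neighbor.

At level $0$ there are no heads. By (A) and by (R2) applied to $\Gamma(v)$, there are $O(\delta K^2)$ exceptional points, and $O(\delta K^2)$ two-edge paths from $v$ to them.

Let $t\ge1$. By (R1) and (A), the number of nonexceptional $w\in P_t$ reached with labels $\ell_1,\ell_2$ is
$$x_ts_t(\ell_1)s_t(\ell_2)\pm O(\delta K^2)\ \text{ through }Z_X,\qquad e_t(\ell_1)e_t(\ell_2)/\lambda\pm O(\delta K^2)\ \text{ through }R_t.$$
The types of these points are still unrevealed. By Step 1, a point reached through $Z_X$ gets label $\ell_1\circ\ell_2$ in $H_{t+1}$ if it joins $X$, and no edge if it joins another new pool. A point reached through $R_t$ gets that label in any new pool. No other nonexceptional point becomes a neighbor of $v$.

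For $t=0$, every midpoint counts. There are then $s_0(\ell_1)s_0(\ell_2)\pm O(\delta K^2)$ such points, and they get label $\ell_1\circ\ell_2$ in any new pool.

Each point joins a given new pool with probability $\pi=O(1/K)$. By (1) and (2), w.o.p. the resulting counts are within $O(\delta K)$ of $s_{t+1}$ and $e_{t+1}$. Likewise, only $O(\delta K)$ exceptional points join $W_{t+1}$. This gives (R1) when $c_0$ is large enough.

**Step 3: (R2) at $t+1$.** Let $U\subseteq P_t$ with $|U|\le N_{t+1}$. Applying (R2) to $U$ and then to $\Gamma(U)$ gives
$$\sum_{v\in U}\sum_{u\in\Gamma(v)}|\Gamma(u)|\le\sum_{u\in\Gamma(U)}|\Gamma(u)|+100\delta K^2|U|\le|\Gamma(\Gamma(U))|+200\delta K^2|U|.$$
Hence the sets $F_v=(\Gamma(v)\cup\Gamma(\Gamma(v)))\cap P_t$, for $v\in U$, have excess at most $300\delta K^2|U|$. Write $F_U$ for their union. By (1),
$$|F_U\cap W_{t+1}|=3\pi|F_U|\pm\delta K|U|$$
except with probability $e^{-\Omega(K^{1/3}|U|)}$. So w.o.p. this holds for all such $U$, including singletons. The sets $F_v\cap W_{t+1}$ then have excess at most
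$$(900\pi K+2)\,\delta K|U|=O(\delta K|U|).$$
For $v\in W_{t+1}$, they contain the neighborhoods in $H_{t+1}$. This completes claim 2.

**Step 4: claim 3 at $t+1$.** For $t=0$, this is the degree bound. Let $t\ge1$ and $v\in W_{t+1}$. By Step 1, an $H_{t+1}$-neighbor of $v$ in another pool is adjacent to $v$ in $H_t$, or is reached through $I_t$. By (A), only $O(\log^2n)$ of these neighbors arise without using $R_t$.

Reveal the types in $\Gamma(v)\cup\{v\}$ as before. W.o.p., $v$ has at most $2z_t/\lambda+\log^2n$ neighbors in $R_t$. Each of them has at most $z_t$ neighbors in $P_t$. Each unrevealed point among these joins $W_{t+1}$ with probability at most $6/K$. By (1), w.o.p. the total is at most
$$\frac{12z_t}K\left(\frac{2z_t}\lambda+\log^2n\right)+O(\log^2n)\le\frac{z_t^2}{400K}+O(\log^2n)\le z_{t+1}.$$
We used $z_t\le100K$, and the last inequality holds when $c_1$ is large enough.

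**Step 5: claim 4 at $t+1$.** Points covered by (L1) already list $K$ points of their own block. It remains to treat relays and rings.

A relay point lists at least $K/2$ points of its relay, and so does each of those points. By (R2), it has at least $K^2/5$ candidates in its relay in the next round.

For a point $v\in R_t$, again reveal only $\Gamma(v)\cup\{v\}$. If $t\ge1$, then $v$ lists at least $K/2$ points of $Z_{R_t}$. Each of them has at least $15K$ candidates in $Q_t$, and by (L3) lists those that join $R_t$. If $t=0$, use the paths $v\to u\to w$ in the initial lists. In both cases, (R2) gives at least $K^2/2$ unrevealed points that become candidates of $v$ if they join its block. Each does so with probability at least $4/K$, so w.o.p. at least $K$ of them do.

A union bound over points and levels finishes the proof. $\square$

**Theorem 1.** *There is an absolute constant $D_0$ with the following property. For every rule, every sufficiently large $n$, and every $K$ with $\log^5n\le K\le n^{1/(4\log\log n)}$, there is an $n$-point Euclidean set of expansion at most $D_0$ containing a point $v^*$ such that, with probability $1-O(\log^4n/K)$, no list $B_t(v^*)$, $t\ge0$, contains any of the $\sqrt n$ nearest neighbors of $v^*$.*

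*Proof.* Use the random instance above, and assume the conclusions of Lemma 3 and (L1)–(L4). The neighbors of $v^*$ in $G_T$ lie in $I_T\cup S_T$. The neighbors of any other point of $S_T$ lie in $S_T$. So a path of length at most two in $G_T$ from $v^*$ to $W_{T+1}$ requires that $W_{T+1}$ contain one of the following:

- an $H_T$-neighbor of $v^*$ in $P_T$;
- a point of $P_T$ joined to $v^*$ by a two-edge path of $H_T$ through $Q_T$.

By claim 3, there are at most $z_T+z_T^2=O(\log^4n)$ such points. They are determined before the level-$T$ types are drawn. With probability $1-O(\log^4n/K)$, none of them joins $W_{T+1}$.

In that case, no edge of $G_{T+1}$ joins $v^*$ to $W_{T+1}$. By claims 2 and 4, after round $T+1$ every point other than $v^*$ lists only points of its own block. Hence no edge of $G_{T+1}$ leaves $W_{T+1}$, and no later edge does.

The points of $W_{T+1}$ are the nearest neighbors of $v^*$, and w.o.p. there are more than $\sqrt n$ of them. None was listed by $v^*$ earlier, because its best entry never gets worse.

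The types are independent of $B_0$, and w.o.p. the expansion is at most $D_0$. Averaging over the types gives a fixed instance. $\square$

By Lemma 1, these instances have disorder at most $D_0^3$.

### 2.2 Short Lists: Polylogarithmic Disorder

For shorter lists, the concentration bounds above are unavailable. We instead bound the number of points that a typical point ever meets.

**Theorem 2.** *Suppose the rule omits $v\to u\leftarrow w$, and let $1\le K\le\log^5n$. There is a ranking system of disorder $O(\log^{32}n)$ on which, with probability $1-o(1)$, all but $o(n)$ points never list any of their $\sqrt n$ nearest neighbors.*

*Proof.* Let $b=\lceil\log^{16}n\rceil$ and $h=\lfloor\log_bn\rfloor-1$. Give each point an independent uniform string of $h$ digits in base $b$. A point $v$ ranks the others by decreasing length of common prefix. It breaks ties by independent uniform values $\xi(v,w)$, one for each ordered pair.

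W.o.p., every prefix class has size within a factor of two of its mean. Let $Y$ be the smallest class containing $x,y,z$, so that $r(x,y)\le|Y|$. If $Y$ fixes all $h$ digits, then $|Y|\le2b^2$. Otherwise $x$ or $y$ lies outside the subclass of $z$, and has rank at least $|Y|/(4b)$ from $z$. The disorder is therefore at most $2b^2$.

Fix $v$ and a length of common prefix. Order the corresponding points by the round in which they are first offered to $v$, and then by index. The value $\xi(v,w)$ is unused until $w$ is offered, so these values form an i.i.d. sequence. The $i$th point can be listed only if it is among the best $K$ of the first $i$. These events are independent, with probabilities $\min\{1,K/i\}$. By (1), and summing over prefix lengths, w.o.p. each point lists only $O(\log^7n)$ distinct points over the whole run.

Call two points *contacts* if one is ever offered to the other. Without the pattern $v\to u\leftarrow w$, the preceding bound allows only $O(n\log^{14}n)$ pairs of contacts. So all but $O(n/\log n)$ points have at most $\log^{15}n$ contacts.

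Now replace the first digit of $v$ by a new symbol. The modified run is independent of the true digit. It has the same contacts as the true run up to and including the first round in which $v$ meets a point sharing that digit. Thus the probability that one of the first $\log^{15}n$ contacts of $v$ shares its first digit is at most $\log^{15}n/b\le1/\log n$.

The expected number of points that ever meet a point with the same first digit is therefore $O(n/\log n)$. Each first-digit class has more than $\sqrt n+1$ points. Markov's inequality and averaging over instances complete the proof. $\square$

## 3 Tightness of the Exponent

The construction of Theorem 1 needs about $\log\log n$ rounds when $K$ is near the top of its range. With longer lists, the algorithm finishes before any such imbalance can grow large.

**Theorem 3.** *Let $1\le D\le e^{\sqrt{\log n}}$ and $n^{10/\log\log n}\le K<n$. There is $\tau\le\lceil2\log_Kn\rceil$ such that the following holds with probability at least $1-1/n$, for every rule and every ranking system of disorder at most $D$. From round $\tau$ on, every $v$ lists all of $\mathrm{Ball}(v,K/D)\setminus\{v\}$. The first $\tau$ rounds generate at most $nK^{2+o(1)}$ candidates.*

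*Proof.* In this proof, let $T=\lceil2\log_Kn\rceil$, $q=\lceil\log n\rceil$ and $\Lambda=D\log^2n$. Define
$$a_0=\frac{3K}n,\quad p_0=\frac K{\Lambda n},\quad L_t=\frac{a_t}{p_t},\quad a_{t+1}=\Lambda L_tKa_t,\quad p_{t+1}=\frac{Kp_t}{\Lambda L_t}.$$
Then $\Lambda L_t=(3\Lambda^2)^{3^t}$. Since $3^T\le3(\log n)^{0.22}$, we have $\Lambda L_t=K^{o(1)}$ for all $t\le T$. Hence the first $\tau$ with $p_\tau\ge1$ satisfies $1\le\tau\le T$.

Put $m_t=\max\{K,K/(20a_t)\}$ and $M_t=2K/p_t$. Let $E_t$ be the event that $B_s(v)\subseteq\mathrm{Ball}(v,M_s)$ for all $v$ and all $s\le t$. The events $E_{-1}$ and $E_0$ always hold.

**Step 1: candidates are not too dense.** Let $\widehat G_0=G_0$, and let $\widehat G_t$ join the pairs at distance at most two in $G_{t-1}$. We claim that every forest $J$ with $j\le2^{T-t}q$ edges satisfies
$$\mathbf P(J\subseteq\widehat G_t,\ E_{t-1})\le a_t^j. \tag{3}$$
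For $t=0$, summing over orientations gives the bound $(2K/(n-1))^j$.

Suppose that $J\subseteq\widehat G_{t+1}$ and $E_t$ holds. Assign to each edge of $J$ a midpoint in $G_t$, using an endpoint if the edge is already in $G_t$. Call the edge *leading* if its midpoint is neither a vertex of $J$ nor the midpoint of an earlier edge.

Disorder gives $r(v,u)\le D\,r(u,v)$, so all $G_t$-neighbors of $v$ lie in $\mathrm{Ball}(v,DM_t)$. Thus a leading edge has at most $DM_t$ possible midpoints. Any other edge has at most $3j$.

If $k$ edges are leading, the union of the chosen paths has $k$ more vertices than $J$ and no more components. It therefore contains a forest with $j+k\le2j$ edges, all in $G_t\subseteq\widehat G_t$. By induction, the probability is at most
$$\sum_k\binom jk(DM_t)^k(3j)^{j-k}a_t^{j+k}=\big(a_t(3j+2DKL_t)\big)^j\le a_{t+1}^j.$$
This proves (3).

Let $X$ count the $\widehat G_t$-neighbors of $v$ in a fixed set of at most $m$ points. Applying (3) to stars with $q$ edges gives, for $y\ge\max\{20a_tm,2q\}$,
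$$\mathbf P(X\ge y,\ E_{t-1})\le\left(\frac{a_tm}{y-q}\right)^q\le10^{-q}.$$
So, outside an event of probability $O(nT10^{-q})$, for every $t\le T$ the event $E_{t-1}$ implies both of the following for all $v$:

- **(a)** If $t\ge1$, then $v$ has at most $K$ round-$t$ candidates in $\mathrm{Ball}(v,m_t)$, and hence lists them all.
- **(b)** $v$ has at most $40DKL_t$ neighbors in $\widehat G_t$ within $\mathrm{Ball}(v,DM_t)$.

When $m_t=K$, statement (a) is automatic.

**Step 2: candidates are not too sparse.** Generate $B_0(v)$ by uniform draws from $V$, stopping when $K$ distinct points other than $v$ have appeared. From the first $K$ draws of each point, form $2^T$ disjoint batches of size $\kappa=\lfloor K/2^T\rfloor$.

Fix a center $v$. Let $A_0=V$, and let $A_t=\mathrm{Ball}(v,m_t/D)$ for $t\ge1$. These sets are nested, and $|A_t|\ge K/(40Da_t)$. Consequently $p_t|A_t|\ge2$ and $p_{t+1}\le p_t^2|A_t|/2$.

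A *$0$-walk* is one step along a draw in a given batch. A *$(t+1)$-walk* uses $2^{t+1}$ given batches. It consists of a $t$-walk in the first half of the batches that ends in $A_t$, followed by a $t$-walk in the second half.

We claim that for fixed sets $U\ne\emptyset$ and $S$, the $t$-walks starting in $U$ reach at least
$$\big\lfloor\min\{1,p_t|U|\}\,|S|\big\rfloor \tag{4}$$
points of $S$, except with probability $2^tn^{-3}$.

For $t=0$, let $k\ge1$ be the value of (4). Split $S$ into $k$ parts, each of size at least $|S|/(2k)\ge1/(2p_0|U|)$. A given part is missed with probability at most $e^{-\kappa/(2p_0n)}\le n^{-4}$.

For the induction step, the first half reaches a set $U'\subseteq A_t$ with $|U'|\ge\frac12\min\{1,p_t|U|\}|A_t|$. Then $p_t|U'|\ge\min\{1,p_{t+1}|U|\}$. The second half uses independent batches, so we may apply (4) to $U'$ and $S$. This proves the claim.

**Step 3: combining the bounds.** Suppose (a) holds in all rounds before $t$. Then a $t$-walk from $u$ to $w$ with $u,w\in A_{t-1}$ has $w\in C_t(u)\cup\{u\}$. If (a) also holds in round $t$ and $u,w\in A_t$, then $r(u,w)\le m_t$, so $w\in B_t(u)\cup\{u\}$. Both statements follow by induction on $t$, by splitting the walk at its midpoint.

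For $1\le t<\tau$, we have
$$M_t=2\Lambda L_{t-1}^2/a_{t-1}\le m_{t-1}/D.$$
Apply (4) with $U=\{v\}$ and $S=\mathrm{Ball}(v,M_t)\subseteq A_{t-1}$. This gives $v$ at least $K$ candidates in $S$, so $E_t$ holds. In turn, $E_t$ gives (a) in the next round.

In round $\tau$, apply (4) with $U=\{v\}$ and $S=A_{\tau-1}$. Since $p_\tau\ge1$, every other point of this set is a candidate of $v$. The set contains $\mathrm{Ball}(v,K/D)$, whose other points are then listed permanently.

The total failure probability is $O(nT10^{-q}+T2^Tn^{-2})\le1/n$. By (b), all degrees in $G_0,\dots,G_{\tau-1}$ are at most $K^{1+o(1)}$, which bounds the number of candidates. $\square$

Say that $K$ *suffices* at disorder $D$ if, on every ranking system of disorder at most $D$, with probability at least $1/2$ every point eventually lists its nearest neighbor.

**Corollary 1.** *Let $D\le e^{\sqrt{\log n}}$.*

1. *For every rule and every $D\ge D_0^3$, the least sufficient $K\ge\log^5n$ is $n^{\Theta(1/\log\log n)}$.*
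2. *For every rule that omits $v\to u\leftarrow w$ and every $D\ge\log^{33}n$, the least sufficient $K\ge1$ is $n^{\Theta(1/\log\log n)}$.*

*In each case, the best choice of $K$ in the stated range gives worst-case work $n^{1+\Theta(1/\log\log n)}$.*

*Proof.* The lower bounds on $K$ follow from Lemma 1 and Theorems 1 and 2, and the initial lists alone cost $nK$ work. For the upper bounds, apply Theorem 3 with $K=\lceil n^{10/\log\log n}\rceil$ and stop after round $\tau$. $\square$

## 4 Conclusions and Future Work

NN-Descent can permanently separate a point from its neighbors under conditions that guarantee near-linear time for hierarchical methods. In the ranges of Corollary 1, lists of length $n^{\Theta(1/\log\log n)}$ are necessary and sufficient to prevent this.

It remains open to extend the lower bound below $\log^5n$ at constant disorder or for the original rule, and to determine how long the lists must be for high average recall. Variants with subsampling, in-place updates or tree-based initialization are outside our model. Our construction also depends on many nearly equal distances, so a near-linear bound may still hold for samples from a smooth density.
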